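# The Optimal Error Floor of Unbiased Integer Quantization in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic gradient descent (SGD) is trained on unbiasedly quantized features, its excess risk levels off at a positive floor. For integer formats, Zhang, Su and Zou (2025) trace this floor to additive noise that buries the tail of the data spectrum. We ask how much of the floor is forced by the format itself, when the unbiased rounding rule is arbitrary and SGD is left unchanged. Consider Gaussian data in dimension $d$ with eigenvalues $i^{-a}$ and a random eigenbasis, and let $4\le b\le c\log d$. We prove that the smallest floor attainable with $b$-bit integers has order $M^{1-a}$, where

$$M=\frac{d}{\log(\log d/b)}.$$

Additive quantization gives only $M=(4^bd)^{1/a}$, and the best rule whose error covariance does not depend on the input gives $M=bd/\log d$. Four-bit integers can therefore resolve order $d/\log\log d$ spectral directions, and the iterated logarithm cannot be removed. The upper bound comes from an explicit cascade of sparse rounding steps. The lower bound holds in every basis and rests on the reverse Minkowski theorem.

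## 1 Introduction

Low-precision training perturbs the data, labels, weights, activations and gradients. Zhang, Su and Zou (2025) analyzed all five perturbations for linear regression and found that data quantization is special. The other four add noise that averaging removes, whereas data quantization moves the point to which SGD converges. In their model of integer formats, the data covariance $H$ becomes $H+\epsilon I$, and the directions with eigenvalue below $\epsilon$ are lost.

This model fixes both a format and a rounding rule. Hardware dictates the format, but there are many unbiased ways to round a vector to an integer grid. This suggests a question: *what is the smallest error floor over all unbiased roundings to $b$-bit integers?*

**Our setting.** Let $x\sim\mathcal N(0,H)$ in $\mathbb R^d$ with $H\succ0$. Let $y=\langle w^*,x\rangle+\zeta$, where $\zeta$ is independent noise with mean zero and variance $\sigma^2$. Each feature vector is replaced by $q=\mathcal Q(x)$, using fresh randomness. We run the algorithm of Zhang, Su and Zou with only the data quantized:

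$$w_t=w_{t-1}+\frac\gamma B\sum_{j=1}^B q_{t,j}\big(y_{t,j}-\langle q_{t,j},w_{t-1}\rangle\big),\qquad w_0=0 .$$

The output is $\overline w_N=\frac1N\sum_{t<N}w_t$. Its excess risk is measured on clean data: $\mathcal E(w)=\frac12\|w-w^*\|_H^2$. The quantizer may depend on $H$, but it sees neither labels nor iterates.

**Our contributions.**

- We bound the excess risk from both sides for general unbiased data quantizers (Theorem 4.1). The upper bound allows heavy-tailed errors whose covariance does not commute with $H$.
- We limit the number of directions that any unbiased integer quantizer can resolve (Theorem 4.2).
- For polynomial spectra, we determine the optimal floor up to constants in three nested classes of quantizers (Theorem 4.3). The overall optimum is attained by a rule that takes $O(d^2)$ operations per sample (Theorem 4.4).

**Notations.** Logarithms are natural unless marked. The constants in $\lesssim$ and $\gtrsim$ depend only on the spectral exponent $a$. We write $\|v\|_A^2=v^\top Av$, and $[z]$ for the nearest integer to $z$, taken coordinatewise. The eigenpairs of $H$ are $(\lambda_i,v_i)$, with $\lambda_1\ge\dots\ge\lambda_d$.

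## 2 Related Works

**Quantized SGD for linear regression.** The closest work is Zhang, Su and Zou (2025). For additive quantization and $\lambda_i=i^{-a}$, they bound the approximation error by a multiple of $d^a\epsilon/(1+d^a\epsilon)$. Zhang, Tang, Liang and Zou (2026) treat sketched models, prove lower bounds, and describe additive quantization as a loss of effective model size. Wang and Mahoney (2026) derive scaling laws for stochastic rounding. These works analyze given rounding rules or error models, while we optimize over the rule. Other work changes the learner, by correcting the covariance (Loh and Wainwright, 2012) or quantizing each sample twice (Zhang et al., 2017).

**Correlated rounding.** Moving rounding error away from a chosen subspace is a classical idea. The beta encoders of Chou and Güntürk (2016) reach precision $\eta$ with order $\log(1/\eta)$ coarse coordinates per direction. Our construction for the middle class is their encoder, combined with the triangular dither of Gray and Stockham (1993). Related covariance-aware methods exist for weights (Frantar et al., 2023; Lifar et al., 2026). For general lattices, Letwin, Reis and Rothvoss (2026) obtain subgaussian rounding under determinant conditions.

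A covariance bound that is uniform over inputs cannot certify more than order $bd/\log d$ directions in our problem (Appendix B.2). Our cascade passes this barrier by using the fact that a small input can be rounded with small variance.

**Geometry of numbers.** Our lower bound uses the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024). We apply it at every scale of the canonical filtration (Grayson, 1984) of the lattice whose Gram matrix is the quantized covariance.

## 3 Preliminary

### 3.1 Quantization operations

A quantizer is *unbiased* if $\mathbb E[\mathcal Q(u)]=u$ for every $u\in\mathbb R^d$. We always assume $\mathbb E\|q\|^2<\infty$.

**Definition 3.1.** A *$b$-bit integer quantizer* is an unbiased quantizer such that, for some step $\Delta>0$, its values lie in $\Delta\mathbb Z^d$ and

$$\mathbb E\|q\|^2\le d\,4^b\Delta^2 .$$

Gaussian inputs are unbounded, so an unbiased quantizer cannot have bounded range. We therefore limit the root mean square of the stored integers. The lower bounds need only this condition. Our optimal quantizer also respects the hard range of $b$-bit integers, except on extremely rare large inputs.

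**Definition 3.2.** An unbiased quantizer is *input-independent* if $\mathrm{Cov}(\mathcal Q(u))$ is the same matrix for all $u$. It is *additive* if this matrix is a multiple of $I$.

The second notion is that of Zhang, Su and Zou (2025).

### 3.2 Data model

Throughout, $w^*$ is independent of everything else and satisfies $\mathbb E[w^*w^{*\top}]=I$. Write $\xi=q-x$ for the quantization error, and put

$$D=\mathbb E[\xi\xi^\top],\qquad K=\mathbb E[qq^\top]=H+D,\qquad G=H^{1/2}K^{-1}H^{1/2}\preceq I .$$

The least-squares solution on quantized data is $K^{-1}Hw^*$. Its mean excess risk is the floor:

$$\mathrm{ApproxErr}(\mathcal Q)=\mathbb E_{w^*}\,\mathcal E(K^{-1}Hw^*)=\tfrac12\operatorname{tr}\big(H(I-G)^2\big).$$

**Definition 3.3.** The *resolved dimension* $n(\mathcal Q)$ is the number of eigenvalues of $G$ that are at least $1/2$. Equivalently, it is the largest dimension of a subspace on which $\|w\|_D\le\|w\|_H$.

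## 4 Main Theoretical Results

Section 4.1 relates the excess risk to $D$. Section 4.2 shows how the integer grid restricts $D$, and Section 4.3 solves the resulting design problem for polynomial spectra.

### 4.1 Excess Risk Bounds

For $\mu\ge0$, define

$$\Phi(\mu)=\mathbb E_{w^*}\min_w\Big\{\|w-w^*\|_H^2+\|w\|_D^2+\mu\|w\|^2\Big\}.$$

**Theorem 4.1 (General quantization).** *Let $\mathcal Q$ be unbiased.*

*(a) We have $\mathrm{ApproxErr}(\mathcal Q)\ge\frac18\sum_{i>n(\mathcal Q)}\lambda_i$. If $\gamma\le1/\|K\|$, the same lower bound holds for $\mathbb E\,\mathcal E(\overline w_N)$, for all $N$ and $B$.*

*(b) We have $\mathrm{ApproxErr}(\mathcal Q)\le\frac12\Phi(0)$. Suppose further that*

$$\mathbb E[\|q\|^2\ell^2]\le R^2\,\mathbb E[\ell^2]\quad\text{for every linear form }\ell\text{ in }(x,q).\tag{1}$$

*Then for $\gamma\le1/(2R^2)$,*

$$\mathbb E\,\mathcal E(\overline w_N)\le2\,\Phi\Big(\frac1{N\gamma}\Big)+\frac{4\sigma^2}{NB}\sum_i\frac{\lambda_i}{\lambda_i+1/(N\gamma)} .$$

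Condition (1) holds whenever $\|q\|\le R$. It does not require bounded kurtosis in each direction, which matters because our optimal quantizer works through rare events.

### 4.2 Limits of Integer Quantization

**Theorem 4.2 (Integer quantization).** *Let $d$ exceed an absolute constant, let $b\ge1$, and let $H\succ0$ be arbitrary. Put*

$$k_0=\Big\lceil\frac d{\log d}\Big\rceil,\qquad t_0=2\log\big(4^b\log^5d\big),\qquad t_1=\log\min\Big\{d,\ \frac{\operatorname{tr}H}{d\lambda_{k_0}}\Big\}.$$

*If $t_1>t_0$, then every $b$-bit integer quantizer satisfies*

$$n(\mathcal Q)\le3k_0+\frac{4d}{\log(t_1/t_0)} .$$

The parameter $t_1$ measures how far most eigenvalues lie below their average. Counting bits would only give $n(\mathcal Q)=O(bd)$, which says nothing since $n(\mathcal Q)\le d$. The restriction comes from combining integrality, limited range and unbiasedness.

### 4.3 Case Study on Polynomial-decay Spectrum

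**Assumption 4.1.** For a fixed $a>1$, $\lambda_i=i^{-a}$ and $\sigma^2\le1$. The dimension $d$ is large enough in terms of $a$. The integer $b$ satisfies $4\le b\le c_a\log d$, where $c_a>0$ is a small enough constant.

**Theorem 4.3 (Optimal floors).** *Under Assumption 4.1, associate a number $M$ with each class of $b$-bit integer quantizers:*

| Class | $M$ |
|---|---|
| additive | $(4^bd)^{1/a}$ |
| input-independent | $bd/\log d$ |
| all | $d/\log(\log d/b)$ |

*(a) For every eigenbasis, every quantizer in the class has $\mathrm{ApproxErr}\gtrsim M^{1-a}$. Also $\mathbb E\,\mathcal E(\overline w_N)\gtrsim M^{1-a}$ for all $N$, $B$ and $\gamma\le1/\|K\|$.*

*(b) If the eigenbasis $V$ is Haar distributed, the class contains a quantizer, depending on $H$, with $\mathbb E_V\,\mathrm{ApproxErr}\lesssim M^{1-a}$.*

A Haar eigenbasis is obtained from any $H$ by rotating the features at random. This rotation changes neither the prior assumption nor the risk of full-precision SGD.

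**Theorem 4.4 (Cascade quantizer).** *In the setting of Theorem 4.3(b), the quantizer for the last class can be chosen with the following properties.*

1. *Given the eigenvectors, it uses $O(d^2)$ arithmetic operations per sample.*
2. *Every entry of $q/\Delta$ is a signed $b$-bit integer whenever $\|x\|_\infty\le2^{b-4}\Delta$. This event has probability at least $1-d^{-2a-2}$ over $V$ and $x$.*
3. *Let $\Lambda=\sum_i\sqrt{\lambda_i}$. For a stepsize of order $(\Lambda\log d)^{-2}$ and all $N,B$,*

$$\mathbb E_V\mathbb E\,\mathcal E(\overline w_N)\lesssim\Big(\frac d{\log(\log d/b)}\Big)^{1-a}+\Big(\frac{\Lambda^2\log^3d}N\Big)^{1-1/a}.$$

For $a\ge2$ we have $\Lambda\lesssim\log d$. SGD then follows the full-precision rate $N^{1/a-1}$, up to logarithmic factors, until it meets the optimal floor. For $a<2$, the factor $\Lambda^2$ has order $d^{2-a}$.

**Why an iterated logarithm appears.** Take $\Delta=1$ and a signal $u$ of size $\eta\ll1$. Stochastic rounding gives an integer $p$ that is nonzero with probability about $\eta$. Feed $\kappa(u-p)$ into a second coordinate, where $\kappa$ is an integer. This term has mean zero and mean square about $\kappa^2\eta$, so we can afford $\kappa\approx\eta^{-1/2}$.

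Modulo integers, the second coordinate now sees $\kappa u$, which has size $\sqrt\eta$. Each further coordinate takes another square root, and the signal reaches the scale of the grid after about $\log\log(1/\eta)$ steps. One fixed linear combination of the outputs cancels all intermediate errors. SGD needs no knowledge of this combination, because Theorem 4.1(b) competes with every linear predictor. The full construction replaces $\kappa$ by a Hadamard matrix to keep the entries bounded.

**Implications for integer and FP quantization.** At four bits, changing the rounding rule lowers the floor from $d^{-(a-1)/a}$ to $(d/\log\log d)^{-(a-1)}$. In the multiplicative model that Zhang, Su and Zou use for floating point (FP), $K=(1+\epsilon)H$. The floor is then $\frac12(\frac\epsilon{1+\epsilon})^2\operatorname{tr}H$, which does not decay with $d$. That model needs order $\log d$ mantissa bits to match the floor of optimally rounded four-bit integers.

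## 5 Conclusion and Limitations

Most of the spectral damage attributed to integer data quantization comes from the rounding rule. The unavoidable loss in resolved dimension is a factor of order $\log(\log d/b)$, and reaching this limit requires errors whose covariance depends on the input.

The results concern Gaussian data, unbiased quantizers and unmodified SGD. The lower bound does not apply to a learner that corrects for $D$. The construction needs the eigenvectors of $H$. Its guarantee is asymptotic, and we have not tested it numerically.

**Future work.** It remains to find the leading constant of the floor, to decide whether the slowdown $d^{2-a}$ is necessary for $a<2$, and to build the quantizer from an estimate of $H$.

# Appendix

Appendix A proves Theorem 4.1. Appendix B proves Theorems 4.2 and 4.3(a). Appendix C builds the quantizers, and Appendix D deduces Theorems 4.3(b) and 4.4.

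## A Analysis of the Excess Risk

**Proof of Theorem 4.1(a).** Given $w^*$, the mean iterate obeys $\mathbb Ew_t=(I-\gamma K)\mathbb Ew_{t-1}+\gamma Hw^*$. Hence $\mathbb E\overline w_N=\Psi Hw^*$, where

$$\Psi=\frac\gamma N\sum_{t<N}\sum_{s<t}(I-\gamma K)^s,\qquad 0\preceq\Psi\preceq K^{-1}.$$

Put $G'=H^{1/2}\Psi H^{1/2}\preceq G$. Jensen's inequality gives $\mathbb E\,\mathcal E(\overline w_N)\ge\frac12\operatorname{tr}(H(I-G')^2)$.

At least $d-n(\mathcal Q)$ eigenvalues of $G'$ are below $1/2$. So $(I-G')^2\succeq\frac14P$ for an orthogonal projector $P$ of rank $d-n(\mathcal Q)$, and $\operatorname{tr}(HP)\ge\sum_{i>n(\mathcal Q)}\lambda_i$. The same argument with $G'=G$ bounds $\mathrm{ApproxErr}$. ∎

**Proof of Theorem 4.1(b).** Minimizing the quadratic gives $\Phi(0)=\operatorname{tr}(H(I-G))$. Since $(I-G)^2\preceq I-G$, the first claim follows.

For the second, fix $w^*$ and write $w_t=w_t'+w_t''$. Here $w'$ is trained on the labels $\langle w^*,x\rangle$ and $w''$ on the labels $\zeta$. We treat these two parts by the standard arguments of Srebro et al. (2010) and Bach and Moulines (2013), respectively.

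*The noiseless part.* Let

$$F(w)=\tfrac12\mathbb E(\langle w^*,x\rangle-\langle w,q\rangle)^2=\tfrac12\|w-w^*\|_H^2+\tfrac12\|w\|_D^2 .$$

By (1), the stochastic gradient of $F$ at a point $u$ has second moment at most $2R^2F(u)$. For any $w$, convexity and $2\gamma R^2\le1$ give

$$\mathbb E\|w_t'-w\|^2\le\mathbb E\|w_{t-1}'-w\|^2-\gamma\,\mathbb EF(w_{t-1}')+2\gamma F(w).$$

Summing over $t$ and using convexity again,

$$\mathbb E\|\overline w_N'-w^*\|_H^2\le2\,\mathbb EF(\overline w_N')\le4F(w)+\frac{2\|w\|^2}{N\gamma}.\tag{2}$$

*The noise part.* By (1), $K^2\preceq\mathbb E[\|q\|^2qq^\top]\preceq R^2K$, so $\gamma K\preceq I$. Write $w_t''=(I-\gamma K)w_{t-1}''+\gamma\chi_t$, where the $\chi_t$ are martingale differences. With $C_t=\mathbb E[w_t''w_t''^\top]$,

$$\mathbb E[\chi_t\chi_t^\top]\preceq\tfrac1B\big(\sigma^2K+\mathbb E[(q^\top C_{t-1}q)\,qq^\top]\big).$$

If $C_{t-1}\preceq\frac{2\gamma\sigma^2}BI$, then (1) yields $\mathbb E[\chi_t\chi_t^\top]\preceq\frac{2\sigma^2}BK$, and therefore

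$$C_t\preceq\tfrac{2\gamma\sigma^2}B\big((I-\gamma K)^2+\gamma K\big)\preceq\tfrac{2\gamma\sigma^2}BI .$$

By induction, both bounds hold for all $t$.

Now $\overline w_N''=\frac1N\sum_{s=1}^{N-1}\Psi_s\chi_s$, where $\Psi_s=\gamma\sum_{j<N-s}(I-\gamma K)^j$. Each $\Psi_s$ is a nonnegative function of $K$, bounded by both $K^{-1}$ and $N\gamma I$. Thus

$$\Psi_sK\Psi_s\preceq\Psi_s\preceq2\Big(K+\frac I{N\gamma}\Big)^{-1}\preceq2\Big(H+\frac I{N\gamma}\Big)^{-1}.$$

It follows that $\mathbb E\|\overline w_N''\|_H^2\le\frac{4\sigma^2}{NB}\sum_i\frac{\lambda_i}{\lambda_i+1/(N\gamma)}$. Finally, $\mathcal E(\overline w_N)\le\|\overline w_N'-w^*\|_H^2+\|\overline w_N''\|_H^2$. Minimize (2) over $w$ and average over $w^*$. ∎

## B Analysis of the Resolved Dimension

We use the following form of the reverse Minkowski theorem.

**Theorem B.1 (Regev and Stephens-Davidowitz, 2024).** *There is an absolute constant $C_0$ with the following property. If every nonzero sublattice of a lattice $\mathcal L\subset\mathbb R^r$ has determinant at least $1$, then*

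$$\sum_{v\in\mathcal L}\exp\big(-C_0\log^2(2r)\,\|v\|^2\big)\le\tfrac32 .$$

### B.1 Proof for Theorem 4.2

Rescale so that $\Delta=1$, and put $\beta=4^b$ and $n=n(\mathcal Q)$. Then

$$\operatorname{tr}H\le\operatorname{tr}K\le\beta d,\qquad\lambda_{k_0}\le\beta e^{-t_1}.\tag{3}$$

For an integer $d\times r$ matrix $Z$ of rank $r$, let $\mathrm{vol}(Z)=\log\det(Z^\top KZ/\beta)$, with value $0$ when $r=0$. For each $r$, the minimum of $\mathrm{vol}$ is attained. Indeed, by the Cauchy–Binet formula, the determinant is a positive definite quadratic form in the integer vector of $r\times r$ minors of $Z$. Define

$$\varphi(t)=\max_{0\le r\le d}\ \max_Z\ \big\{\mathrm{vol}(I)-\mathrm{vol}(Z)+t(d-r)\big\}.$$

This is a nonnegative maximum of finitely many affine functions. Fix $t\in[t_0,t_1]$ at which $\varphi$ is differentiable, and fix a maximizer $Z$ of rank $r$. Then

$$t\varphi'(t)-\varphi(t)=\mathrm{vol}(Z)-\mathrm{vol}(I).\tag{4}$$

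Put $\theta=\beta e^{-t}$ and $\tau=\beta e^{-t/2}$. The range of $t$ gives

$$1/d\le\theta\le e^{-t/2}/\log^5d.\tag{5}$$

Let $X=K^{-1/2}H^{1/2}$, so that $X^\top X=G$. Let $P$ be the orthogonal projector onto the range of $K^{1/2}Z$.

**Step 1: the integers $Z^\top q$ carry little information.** We show that, for an absolute constant $C_1$,

$$\rho:=\|PX\|_F^2\le C_1\theta d\log^2d.\tag{6}$$

We may assume $r\ge1$. Put $\Gamma=Z^\top KZ/\theta$. Comparing $Z$ with $ZY$ shows that $\det(Y^\top\Gamma Y)\ge\det\Gamma$ for every integer matrix $Y$ of full column rank, including the empty matrix.

Let $Y'$ be a basis of a primitive sublattice of $\mathbb Z^r$, and let $Y$ be a basis of the integer vectors orthogonal to it. Complete $Y'$ to a unimodular matrix and apply Jacobi's identity for complementary minors. This gives

$$\det(Y'^\top\Gamma^{-1}Y')=\frac{\det(Y^\top\Gamma Y)}{\det\Gamma}\ge1 .$$

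Nonprimitive sublattices have larger determinants, so Theorem B.1 applies to $\Gamma^{-1/2}\mathbb Z^r$.

The vector $z=Z^\top q$ lies in $\mathbb Z^r$ and satisfies $\mathbb E[z^\top\Gamma^{-1}z]=\theta r$. Gibbs' inequality bounds its Shannon entropy:

$$\mathrm{Ent}(z)\le C_0\log^2(2r)\,\theta r+\log\tfrac32 .$$

Let $g=H^{-1/2}x\sim\mathcal N(0,I)$. For an event $E$ and $u=\mathbb E[g\mid E]$, Jensen's inequality gives

$$e^{\|u\|^2}\le\mathbb E[e^{\langle u,g\rangle}\mid E]\le e^{\|u\|^2/2}/\Pr(E).$$

Hence $\mathbb E\|\mathbb E[g\mid z]\|^2\le2\,\mathrm{Ent}(z)$.

The coordinates of $(Z^\top KZ)^{-1/2}z$ are orthonormal functions of $z$. Unbiasedness gives $\mathbb E[qg^\top]=H^{1/2}$. By Bessel's inequality,

$$\mathbb E\|\mathbb E[g\mid z]\|^2\ge\|(Z^\top KZ)^{-1/2}Z^\top H^{1/2}\|_F^2=\rho .$$

Since $\theta d\ge1$, this proves (6).

**Step 2: the complement has few small eigenvalues.** Let $\mu_1,\dots,\mu_{d-r}$ be the eigenvalues of $K$ compressed to the range of $I-P$. Their sum is at most $\beta d$. So the sum of $\log(\mu_l/\beta)$ over any subset of indices is at most $d$.

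Jacobi's identity, in an orthonormal basis adapted to $P$, gives

$$\prod_l\mu_l=\frac{\det K\,\det(Z^\top Z)}{\det(Z^\top KZ)} .$$

Since $\det(Z^\top Z)\ge1$, we obtain

$$\mathrm{vol}(I)-\mathrm{vol}(Z)\le\sum_l\log(\mu_l/\beta)\le d.\tag{7}$$

Let $n'$ count the $\mu_l$ below $\tau$. Each of these contributes at most $-t/2$ to the sum, and the others contribute at most $d$ in total. By (4),

$$n't/2\le t\varphi'(t)-\varphi(t)+d.\tag{8}$$

**Step 3: $n<n'+3k_0$.** Suppose otherwise. There is an $n$-dimensional subspace on which $\|Xu\|^2\ge\frac12\|u\|^2$. Impose the following linear conditions on $u$ in this subspace:

- $u$ is orthogonal to the top $k_0-1$ right singular vectors of $PX$;
- $PXu$ is orthogonal to the top $k_0-1$ eigenvectors of $K$;
- $(I-P)Xu$ is orthogonal to the $n'$ eigenvectors counted in Step 2;
- $u$ is orthogonal to $v_1,\dots,v_{k_0-1}$.

There are fewer than $n$ conditions, so some unit vector $u$ meets all of them. It satisfies

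$$\|PXu\|^2\le\frac\rho{k_0},\qquad\|K^{1/2}PXu\|^2\le\frac{\beta d\rho}{k_0^2},\qquad\|K^{1/2}(I-P)Xu\|^2\ge\tau\Big(\frac12-\frac\rho{k_0}\Big).$$

By (5) and (6), $\rho/k_0\le C_1/\log^2d$ and $\beta d\rho/k_0^2\le C_1\tau/\log d$. Since $K^{1/2}X=H^{1/2}$, the triangle inequality gives $\|H^{1/2}u\|^2\ge\tau/4$ for large $d$.

On the other hand, the last condition and (3) give

$$\|H^{1/2}u\|^2\le\lambda_{k_0}\le\tau e^{-t/2}<\tau/4 .$$

This is a contradiction.

**Step 4: integrate over scales.** By (8) and Step 3, for almost every $t\in[t_0,t_1]$,

$$\frac{n-3k_0}{2t}\le\Big(\frac{\varphi(t)}t\Big)'+\frac d{t^2}.$$

Inequality (7) holds for every $Z$, so $0\le\varphi(t)\le d+td$. Integration gives

$$\frac{n-3k_0}2\log\frac{t_1}{t_0}\le d+\frac d{t_1}+\frac d{t_0}\le2d .\qquad∎$$

### B.2 Proof for Theorem 4.3(a)

We show that $n(\mathcal Q)\le CM$ in each class, where $C$ depends only on $a$ and does not grow as $c_a$ decreases. For small $c_a$ and large $d$, we then have $CM\le d/2$. So $\sum_{i>n(\mathcal Q)}\lambda_i\gtrsim M^{1-a}$, and Theorem 4.1(a) finishes the proof.

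Under Assumption 4.1, $t_1\ge\min\{1,\frac{a-1}2\}\log d$.

*All quantizers.* We have $t_0\le3b+10\log\log d$. For small $c_a$ and large $d$, this gives $t_1/t_0\ge(\log d/b)^{1/2}$. Theorem 4.2 yields $n(\mathcal Q)\le9M$.

*Input-independent quantizers.* Rescale to $\Delta=1$ and feed the quantizer a uniform point of $[0,1)^d$. The error is then uniform modulo $\mathbb Z^d$. It therefore has density at most $1$ and nonnegative differential entropy. The Gaussian entropy bound gives

$$\det K\ge\det D\ge(2\pi e)^{-d}.$$

This step uses only that $\mathrm{Cov}(\mathcal Q(u))\preceq D$ for all $u$.

On a subspace of dimension $n=n(\mathcal Q)$ we have $\|w\|_K^2\le2\|w\|_H^2$. By (3), $K$ has at least $n-k_0$ eigenvalues that are at most $2\beta e^{-t_1}$. Arguing as in Step 2,

$$(n-k_0)(t_1-\log2)\le d\log(2\pi e\beta)+d .$$

Hence $n\lesssim bd/\log d$.

*Additive quantizers.* Let $D=\epsilon I$. An input halfway between grid points shows that $\epsilon\ge\Delta^2/4$. Also $d4^b\Delta^2\ge\operatorname{tr}H\ge1$. Therefore

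$$n(\mathcal Q)=\#\{i:\lambda_i\ge\epsilon\}\le(4^{b+1}d)^{1/a}.\qquad∎$$

## C Construction of the Quantizers

Call a subspace *quiet* if $\|w\|_D^2\le d^{-a}\|w\|^2$ on it. Our goal is to produce large quiet subspaces. Set

$$A=2^{b-3},\qquad T=\sqrt{(4a+10)\log d},\qquad\omega=\frac T{\sqrt d},\qquad\Delta=\frac{2\omega T\Lambda}A .$$

Then $A\ge2$ is even. Also $\Delta\le2T^2$, because $\Lambda\le2\sqrt d$. We describe how to turn $\bar x=x/\Delta$ into the integer vector $q/\Delta$.

### C.1 Two rounding operations

*Triangular dither.* For real $z$, let $\mathrm{Tri}(z)=[z+U_1+U_2]$, where $U_1,U_2$ are independent and uniform on $[-\frac12,\frac12]$. The error equals $U_1+U_2-U_3$, where $U_3=z+U_1+U_2-\mathrm{Tri}(z)$. The three variables are uniform and pairwise independent. So for every $z$, the error has mean $0$, variance $\frac14$ and size at most $\frac32$.

*Sparse sampling.* For $\|u\|_1\le1$, let $\mathrm{Samp}(u)$ equal $\mathrm{sign}(u_l)e_l$ with probability $|u_l|$, and $0$ with the remaining probability. This is the sampler of Maurey's empirical method. It is unbiased, and its error has $\ell_1$ norm at most $2$.

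### C.2 The chain quantizer

Let $J\ge1$ be the least integer with $A^{J-1}\ge\Delta d^{a/2}$. Then $J\lesssim\log d/b$. Form $m_1=\lfloor d/(2J)\rfloor\gtrsim bd/\log d$ disjoint chains of $J$ coordinates each.

On a chain $l_1,\dots,l_J$, start from $\nu_0=0$ and set

$$z_j=\bar x_{l_j}-A\nu_{j-1},\qquad q_{l_j}/\Delta=\mathrm{Tri}(z_j),\qquad\nu_j=q_{l_j}/\Delta-z_j .$$

Apply $\mathrm{Tri}$ independently to all other coordinates of $\bar x$.

**Lemma C.1.** *The chain quantizer is unbiased and input-independent. It has a quiet subspace $\mathcal W_1$ of dimension $m_1$ that does not depend on $V$.*

*Proof.* The $\nu_j$ are martingale differences with variance $\frac14$, and $\xi_{l_j}=\Delta(\nu_j-A\nu_{j-1})$. This gives the first claim. On each chain, the following sum telescopes:

$$\sum_jA^{1-j}\xi_{l_j}=\Delta A^{1-J}\nu_J .$$

Its variance is at most $d^{-a}/4$, and different chains are uncorrelated. Let $\mathcal W_1$ be the span of the vectors $\sum_jA^{1-j}e_{l_j}$, one for each chain. These vectors are orthogonal and have norm at least $1$, so $\mathcal W_1$ is quiet. ∎

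### C.3 The cascade quantizer

We keep the chains and change the rule on the other coordinates, of which there are at least $d/2$.

**Removing the leading directions.** Write $x=\sum_i\sqrt{\lambda_i}g_iv_i$ with independent standard normal $g_i$. Call $V$ *incoherent* if $\|v_i\|_\infty\le\omega$ for all $i$. A coordinate of a uniform unit vector exceeds $\omega$ in absolute value with probability at most $2e^{-T^2/2}=2d^{-2a-5}$. So incoherence fails with probability at most $2d^{-2a-3}$.

Put $h=\lfloor d/\log^{a+1}d\rfloor$ and $J'=\lceil a\log_2d\rceil$. For $i\le h$, clip the entries of $v_i$ to $[-\omega,\omega]$ and expand them in signed binary digits. This gives vectors $s_{ij}\in\{\pm1\}^d$ that depend only on $v_i$. For incoherent $V$,

$$\Big\|v_i-\omega\sum_{j=1}^{J'}2^{-j}s_{ij}\Big\|_\infty\le\omega2^{-J'}.$$

Let $S$ be the matrix with columns $s_{ij}$, and define

$$c_{ij}=\omega2^{-j}\sqrt{\lambda_i}\,g_i/\Delta,\qquad r=\bar x-Sc .$$

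For incoherent $V$, the residual $r$ is a centered Gaussian vector with

$$\mathrm{Cov}(r)\preceq\Delta^{-2}\big(\lambda_h+T^24^{-J'}\operatorname{tr}H\big)I\preceq\frac{4\lambda_h}{\Delta^2}I.\tag{9}$$

If in addition all $|g_i|\le T$, the choice of $\Delta$ gives

$$\|c\|_1\le A/2,\qquad\|r\|_\infty\le A/2,\qquad\|\bar x\|_\infty\le A/2.\tag{10}$$

**The schedule.** Let $m\in[d^{2/3},d]$ be a power of two. Starting from $\pi_1=1$, define

$$\eta_j=4T\pi_j\sqrt{\lambda_h}/\Delta,\qquad\pi_{j+1}=A\sqrt{k_j}\,\pi_j,$$

where $k_j$ is the largest power of two not exceeding $\max\{1,\min\{m,1/\eta_j\}\}$. Stop at the first $L$ with $\pi_L\ge\Delta d^{a/2}$. This condition is equivalent to $\eta_L\ge4T(d/h)^{a/2}$, so in particular $k_L=1$.

**Lemma C.2.** *Uniformly in $m$, we have $L\le L_0:=C_a\log(\log d/b)$ for a constant $C_a$.*

*Proof.* The sequence $\eta_j$ increases, and $\eta_1\ge d^{-a}$. We count the steps in three ranges.

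- While $\eta_j\le1/m$, each step multiplies $\eta_j$ by at least $d^{1/3}$. There are at most $3a+1$ such steps.
- While $1/m<\eta_j\le1$, we have $k_j\ge1/(2\eta_j)$, and hence $\eta_{j+1}\ge\sqrt{A\eta_j}$. Thus $\log(A/\eta_j)$ at least halves at each step. In this range it lies between $\log A$ and $\log(Am)$. There are at most $1+\log_2(\log(Am)/\log A)$ such steps.
- Once $\eta_j>1$, each step multiplies it by $A$. The target is at most a fixed power of $\log d$. The number of remaining steps is $\lesssim1+(\log\log d)/b$.

Finally, $\log A\gtrsim b$ and $(\log\log d)/b\le1+\log(\log d/b)$. ∎

Fix $m$ as the largest power of two not exceeding $d/(2L_0)$. Choose disjoint sets $I_1,\dots,I_L$ of $m$ coordinates each, outside the chains.

Let $F_j$ be $A$ times the block-diagonal $m\times m$ matrix whose blocks are $\pm1$ Hadamard matrices of order $k_j$. It is an integer matrix, and it equals $A\sqrt{k_j}$ times an orthogonal matrix. Put $\Pi_1=I$ and $\Pi_{j+1}=F_j\Pi_j$. Then $\Pi_j$ is $\pi_j$ times an orthogonal matrix.

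**Good inputs.** Define linear functions of $x$ by $u_1=r_{I_1}$ and $u_{j+1}=r_{I_{j+1}}+F_ju_j$. Call $x$ *good* if $V$ is incoherent, all $|g_i|\le T$, and $\|u_j\|_\infty\le\eta_j$ for all $j\le L$. Otherwise call it *bad*.

We have $u_j=\sum_{i\le j}\Pi_j\Pi_i^{-1}r_{I_i}$ and $\sum_i\pi_i^{-1}\le2$. By (9), each coordinate of $u_j$ has standard deviation at most $\eta_j/T$. For incoherent $V$, a union bound over at most $2d$ Gaussian variables gives

$$\Pr(x\text{ is bad})\le4d^{-2a-4}.\tag{11}$$

**The rule.** On a bad input, use the chain quantizer. On a good input, use it only outside $I_1,\dots,I_L$, and treat these sets as follows.

Draw $\hat c=\frac A2\mathrm{Samp}(2c/A)$ and put $z_1=r_{I_1}$. For $j=1,\dots,L$, set

$$p_j=[z_j]+\mathrm{Samp}(z_j-[z_j]),\qquad\nu_j=p_j-z_j,\qquad q_{I_j}/\Delta=(S\hat c)_{I_j}+p_j .$$

Here $\mathrm{Samp}$ is applied independently to each block of $k_j$ coordinates. If $j<L$, continue with

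$$z_{j+1}=r_{I_{j+1}}-F_j\nu_j .$$

**Lemma C.3.** *The cascade quantizer is well defined and unbiased, and $\mathcal W_1$ is quiet for it. There is also a subspace $\mathcal W_2\perp v_1,\dots,v_h$ of dimension $m/2$, depending only on $v_1,\dots,v_h$, that is quiet whenever $V$ is incoherent.*

*Proof.* Since $F_j$ and $p_j$ are integral, induction gives $z_j\equiv u_j$ modulo $\mathbb Z^m$. On good inputs, therefore,

$$\|z_j-[z_j]\|_\infty\le\min\{\tfrac12,\eta_j\}.$$

Either $k_j=1$ or $k_j\eta_j\le1$, so every block has $\ell_1$ norm at most $1$. Together with (10), this shows that all calls to $\mathrm{Samp}$ are valid.

With $F_0\nu_0=0$, the error on a good input is

$$\xi_{I_j}/\Delta=(S(\hat c-c))_{I_j}+\nu_j-F_{j-1}\nu_{j-1}.\tag{12}$$

It has mean zero given $x$. The chains are unchanged, so $\mathcal W_1$ remains quiet.

Define $\Theta:\mathbb R^d\to\mathbb R^m$ by $\Theta v=\sum_j\Pi_j^{-1}v_{I_j}$. This map does not depend on $V$. Since $\Pi_1=I$, we have $\|\Theta^\top u\|\ge\|u\|$. Applying $\Theta$ to (12), the sum telescopes:

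$$\Theta\xi/\Delta=\Theta S(\hat c-c)+\Pi_L^{-1}\nu_L .$$

Consider the vectors in the range of $\Theta^\top$ that are orthogonal to the columns of $S$ and to $v_1,\dots,v_h$. They form a space of dimension at least $m-h(J'+1)\ge m/2$. Choose an $m/2$-dimensional subspace $\mathcal W_2$ of it by a fixed measurable rule.

For $w=\Theta^\top u\in\mathcal W_2$ and good $x$,

$$\langle w,\xi\rangle=\Delta\,u^\top\Pi_L^{-1}\nu_L .$$

Since $k_L=1$, the coordinates of $\nu_L$ are conditionally independent and centered, with variance at most $\frac14$. The variance of $\langle w,\xi\rangle$ is thus at most $\Delta^2\|u\|^2/(4\pi_L^2)\le d^{-a}\|w\|^2/4$.

On bad inputs the variance is $\Delta^2\|w\|^2/4$. By (11), these inputs contribute less than $d^{-a}\|w\|^2/4$ to $\|w\|_D^2$. ∎

### C.4 Range and moments

**Lemma C.4.** *Both constructions are $b$-bit integer quantizers. If $\|\bar x\|_\infty\le A/2$, then $\|q/\Delta\|_\infty\le3A<2^{b-1}$. Condition (1) holds with $R^2=C\Lambda^2\log^2d$, where $C$ depends only on $a$.*

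*Proof.* On a coordinate handled by $\mathrm{Tri}$, we have $|\xi_l|/\Delta\le\frac32(A+1)\le\frac52A$.

In the cascade, each block of $\nu_j$ has $\ell_1$ norm at most $2$, so $\|F_j\nu_j\|_\infty\le2A$. By (10), $\|z_j\|_\infty\le\frac52A$, and this bound is an integer. Each entry of $p_j$ is the floor or ceiling of the corresponding entry of $z_j$, so $\|p_j\|_\infty\le\frac52A$. Also $\|S\hat c\|_\infty\le A/2$.

This proves the range claim. It also shows that $\|\xi\|_\infty\le4A\Delta$ for all inputs. Since $\operatorname{tr}H\le\Lambda^2\le dA^2\Delta^2$,

$$\mathbb E\|q\|^2\le17dA^2\Delta^2\le d4^b\Delta^2 .$$

For (1), note that $\|q\|^2\le2\|x\|^2+128T^4\Lambda^2$. It remains to bound $\mathbb E[\|x\|^2\ell^2]$. Write $\ell=\langle u,x\rangle+\langle v,\xi\rangle$ and $D(x)=\mathbb E[\xi\xi^\top\mid x]$. Then $\mathbb E\ell^2=\|u\|_H^2+\|v\|_D^2$, and

$$\mathbb E[\|x\|^2\ell^2]\le3\operatorname{tr}(H)\|u\|_H^2+\mathbb E\big[\|x\|^2\,v^\top D(x)v\big].$$

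For the chain quantizer, $D(x)$ is constant, and the last term equals $\operatorname{tr}(H)\|v\|_D^2$.

For the cascade, $\|x\|^2\le T^2\operatorname{tr}H$ on good inputs, and $D(x)$ is constant on bad inputs. The bad event contains each event $\{|g_i|>T\}$. The Gaussian Mills ratio gives $\mathbb E[g_i^2\mid|g_i|>T]\le T^2+2$. Hence

$$\mathbb E[\|x\|^2\mid\text{bad}]\le(T^2+2)\operatorname{tr}H .$$

The last term is therefore at most $(T^2+2)\operatorname{tr}(H)\|v\|_D^2$, and (1) follows. ∎

## D Deferred Proofs

The next lemma turns a quiet subspace into good predictors. It is the standard Gaussian sketch computation of Halko et al. (2011).

**Lemma D.1.** *Let $\Sigma=\mathrm{diag}(\ell_1,\dots,\ell_p)\succeq0$, and let $\mathcal W$ be a uniformly random $m'$-dimensional subspace of $\mathbb R^p$. If $m'\ge2k+2$, there are random vectors $f_1,\dots,f_k\in\mathcal W$ with*

$$\mathbb E\|f_i-e_i\|_\Sigma^2\le\frac2{m'}\sum_{l>k}\ell_l,\qquad\mathbb E\|f_i\|^2\le\frac{3p}{m'} .$$

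*Proof.* Realize $\mathcal W$ as the range of a standard Gaussian $p\times m'$ matrix $\Omega$. Let $\Omega_1$ be its first $k$ rows and $\Omega_2$ the remaining rows. Take

$$f_i=\Omega\Omega_1^+e_i=(e_i,\ \Omega_2\Omega_1^+e_i).$$

Given $\Omega_1$, each of the last $p-k$ coordinates is centered with variance $\|\Omega_1^+e_i\|^2$. By the inverse Wishart formula, this quantity has mean $1/(m'-k-1)\le2/m'$. ∎

**Proof for Theorems 4.3(b) and 4.4.**

*Additive class.* Apply $\mathrm{Tri}$ coordinatewise, with the step chosen as $\Delta^2=2\operatorname{tr}H/(d4^b)$. This is a $b$-bit integer quantizer with $D=\epsilon I$ and $\epsilon=\Delta^2/4$. Its floor is at most

$$\sum_i\min\{\lambda_i,\epsilon\}\lesssim(4^bd)^{1/a-1}.$$

*The other two classes.* We find an integer $k\gtrsim M$ and vectors $f_1,\dots,f_k$, each in $\mathcal W_1$ or $\mathcal W_2$, such that

$$\sum_{i\le k}\mathbb E\big[\|f_i-v_i\|_H^2+d^{-a}\|f_i\|^2\big]\lesssim M^{1-a},\qquad\mathbb E\|f_i\|^2\lesssim\log d.\tag{13}$$

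For the chain quantizer, $\mathcal W_1$ is uniformly distributed when written in the basis $V$. Apply Lemma D.1 with $k=\lfloor m_1/2\rfloor-1$. Each summand in (13) is $\lesssim m_1^{-a}$, and $\mathbb E\|f_i\|^2\le3d/m_1$. Since $m_1\gtrsim bd/\log d$, (13) follows.

For the cascade, keep only the first $h$ of these vectors. They contribute $\lesssim hm_1^{-a}\lesssim d^{1-a}$ to the sum. Given $v_1,\dots,v_h$, the remaining eigenvectors form a Haar basis of the orthogonal complement, and $\mathcal W_2$ is a fixed subspace of that complement. Lemma D.1 therefore supplies $f_{h+1},\dots,f_k\in\mathcal W_2$ with $k=h+m/4-1$. Each contributes $\lesssim m^{-a}$ and has $\mathbb E\|f_i\|^2\le6d/m$. By Lemma C.2, $m\gtrsim d/\log(\log d/b)$, so (13) holds again.

Now fix $\mu\ge0$. Put $k'=\min\{k,\lfloor(\mu\log d)^{-1/a}\rfloor\}$, with $k'=k$ when $\mu=0$. In the definition of $\Phi$, use the predictor

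$$w=\sum_{i\le k'}\langle v_i,w^*\rangle f_i .$$

For incoherent $V$, the isotropic prior and quietness give

$$\Phi(\mu)\le\sum_{i\le k'}\big[\|f_i-v_i\|_H^2+(d^{-a}+\mu)\|f_i\|^2\big]+\sum_{i>k'}\lambda_i .$$

For other $V$, use $\Phi(\mu)\le\operatorname{tr}H$. This case has probability at most $2d^{-2a-3}$. Taking expectations and applying (13),

$$\mathbb E_V\Phi(\mu)\lesssim M^{1-a}+(\mu\log d)^{1-1/a}.\tag{14}$$

With $\mu=0$, Theorem 4.1(b) proves Theorem 4.3(b).

For part 3 of Theorem 4.4, take $\gamma=1/(2R^2)$ with $R$ from Lemma C.4, and use (14) with $\mu=1/(N\gamma)$. The label-noise term in Theorem 4.1(b) is $\lesssim(N\gamma)^{1/a}/N\lesssim N^{1/a-1}$, which is absorbed by the stated bound.

Part 2 follows from Lemma C.4 and (10), together with the tail bounds for incoherence and for $\max_i|g_i|$.

For part 1, computing $g$ and $Sc$ takes $O(d^2)$ operations, because $hJ'\le d$. The chains take $O(d)$ operations, and the cascade takes $O(Lm^2)=O(d^2)$. ∎
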